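# Logarithmic Width Suffices for Link Level Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Link Level Implicit Graph Neural Networks* (LIGNN) states that quadratic link level layers and their linearization have equal discriminative power, provided that both may be arbitrarily wide and deep. We determine how large the quadratic network has to be. On graphs with at most $N$ nodes and any number of edge features, a random quadratic network of width $\lfloor\log_2N\rfloor+2$ and depth $\lceil\log_2N\rceil+1$ almost surely separates any two links that some linear or quadratic network separates. This depth is optimal, and this width is optimal up to an additive 3. When all layers share their weights, as in LIGNN, the optimal width and depth are both $\Theta(\log N)$. For a quadratic equilibrium model, width $O(\log^2N)$ suffices. The proofs rest on a sharp rank inequality for tensors whose support is invariant under renaming letters.

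## 1. Introduction

Link level graph neural networks keep a hidden vector for each pair of nodes. The LIGNN paper (Anonymous) studies two such layers, both without activation functions. The quadratic layer multiplies two hidden vectors, and the linear layer multiplies a hidden vector by an edge feature. Its Theorem 3.2 shows that a network of either kind can be matched in discriminative power by a network of the other kind.

However, the matching network in that theorem is built from the network it has to match, and grows with it. The theorem does not say whether one small network can match all the others. Standard tools give polynomial bounds on graphs with $N$ nodes. The equivalence theory of weighted automata, combined with matrix identity testing, gives linear networks of width and depth $O(N)$ (Schützenberger, 1961; Bogdanov & Wee, 2005). Preserving the span of all walk matrices while doubling the walk length, as Forbes & Shpilka (2013) do, gives quadratic networks of depth $O(\log N)$ and width $O(N^2)$.

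We show that width and depth can be logarithmic at the same time. Our contributions are the following.

- At every depth $l$, width $\lfloor\log_2N\rfloor+2$ gives quadratic networks exactly the power of all linear networks of depth $2^l-1$. Sharing the weights across layers keeps the width and depth needed for full power logarithmic.
- A contractive quadratic equilibrium model has full power at width $O(\log^2N)$.
- We prove matching lower bounds for the explicit networks. We also show that the linear layer needs only $\log_2N+O(1)$ edge features, however many relations the graph has.

**Paper outline** Section 2 fixes notation, and Section 3 states the main theorem. Section 4 treats the equilibrium model. Section 5 gives lower bounds and consequences, and Section 6 reviews earlier work. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Problem Statement

Write $[k]=\{1,\dots,k\}$, with $[0]=\emptyset$. A graph $\mathcal G$ assigns a feature vector $\boldsymbol x_{s,t}\in\mathbb R^d$ to each ordered pair of nodes. It is *relational* if each of these vectors is zero or one-hot. A *link* is a triple $(\mathcal G,s,t)$. Two links under comparison may lie in different graphs with the same $d$.

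Let $\boldsymbol A_a[s,t]=\boldsymbol x_{s,t}[a]$. For a word $u=a_1\cdots a_n$ over $[d]$, put $\boldsymbol A_u=\boldsymbol A_{a_1}\cdots\boldsymbol A_{a_n}$, the empty word giving $\boldsymbol I$. We call $\boldsymbol A_u[s,t]$ a *walk sum of length $n$*. In a relational graph it counts the walks from $s$ to $t$ that spell $u$.

### 2.2. Message passing for link prediction

Let $\hat{\boldsymbol x}_{s,t}=(\boldsymbol x_{s,t},\mathbf 1[s=t])$ be the augmented feature of LIGNN, Section 4.1. Every network starts from $\boldsymbol z^{(0)}_{s,t}=\boldsymbol W_0\hat{\boldsymbol x}_{s,t}\in\mathbb R^m$. Our width and depth bounds do not depend on $d$, so a fixed nonlinear encoder can be accommodated by appending its values to $\boldsymbol x_{s,t}$.

The *quadratic* and *linear* layers are Eqs. 7 and 8 of LIGNN:

$$\boldsymbol z^{(j+1)}_{s,t}=\boldsymbol W_1\sum_e\big(\boldsymbol W_3\boldsymbol z^{(j)}_{s,e}\big)\odot\big(\boldsymbol W_4\boldsymbol z^{(j)}_{e,t}\big)+\boldsymbol W_2\boldsymbol z^{(j)}_{s,t},\tag{1}$$

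$$\boldsymbol z^{(j+1)}_{s,t}=\boldsymbol W_1\sum_e\big(\boldsymbol W_3\boldsymbol z^{(j)}_{s,e}\big)\odot\big(\boldsymbol W_4\boldsymbol x_{e,t}\big)+\boldsymbol W_2\boldsymbol z^{(j)}_{s,t}.\tag{2}$$

Here $m$ is the *width*, and the number of rows of $\boldsymbol W_3$ and $\boldsymbol W_4$ is the *message dimension*. A network of *depth* $l$ outputs $\boldsymbol z^{(l)}_{s,t}$. It is *shared* if all layers use the same weights, and *layerwise* if each layer may have its own. "Almost every" refers to Lebesgue measure on the weights.

## 3. Narrowing the layers

We restrict the comparison of LIGNN to a class of graphs.

**Definition 3.1.** A network *separates* two links if its outputs on them differ. For a class $\mathcal C$ of graphs, $f\succeq_{\mathcal C}g$ means that $f$ separates every two links from $\mathcal C$ that $g$ separates.

Throughout, $N\ge2$ and

$$m_*=\lfloor\log_2N\rfloor+2,\qquad L=\lceil\log_2N\rceil+1.$$

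**Theorem 3.2.** *Fix two links in graphs with at most $N$ nodes, and let $l\ge0$. The following are equivalent.*

1. *Some linear network of depth $2^l-1$, of any width, separates the links.*
2. *Some quadratic network of depth $l$, of any width, separates them.*
3. *They differ in a walk sum of length at most $2^l$.*
4. *Almost every layerwise quadratic network of depth $l$, width $m_*$ and message dimension $m_*$ separates them by its first output coordinate.*

*When these conditions hold, so does the following.*

5. *Almost every shared quadratic network of depth $2l$, width $2m_*+2l$ and message dimension $m_*(l+1)$ separates them by its first output coordinate.*

*If any linear or quadratic network separates the links, then all five statements hold with $l=L$.*

Statements 1 and 2 may be read with either shared or layerwise weights. The equivalence of 1–3 is the LIGNN theorem with the depths made explicit. The new content is in 4 and 5, which let a single small network replace all others.

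**Corollary 3.3.** *Fix $d$, and let $\mathcal C$ be a countable class of graphs with at most $N$ nodes, such as all those with rational features. There is a shared quadratic network $f$ of width at most $4\lceil\log_2N\rceil+6$ and depth $2\lceil\log_2N\rceil+2$ such that $f\succeq_{\mathcal C}g$ for every linear or quadratic network $g$. With layerwise weights, width $m_*$ and depth $L$ suffice. In both cases almost every choice of weights works.*

The idea of the proof is to look at the first length at which the walk sums differ. The differences form a tensor whose flattening ranks sum to at most $2N$. Such a tensor is nonzero on a sequence of vectors in which at most $\log_2(2N)$ distinct vectors occur. We then group consecutive positions in pairs and repeat. Each round is one quadratic layer, and the rank bound never increases. Appendix A gives the details.

## 4. The equilibrium model

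As in LIGNN, we obtain an implicit model by injecting the features at every step:

$$\boldsymbol z_{s,t}=\boldsymbol W_1\sum_e(\boldsymbol W_3\boldsymbol z_{s,e})\odot(\boldsymbol W_4\boldsymbol z_{e,t})+\boldsymbol W_2\boldsymbol z_{s,t}+\boldsymbol W_0\hat{\boldsymbol x}_{s,t}.\tag{3}$$

Let $\|\cdot\|$ be the maximum absolute row sum. Call a graph *normalized* if $\|\boldsymbol A_a\|\le1$ for all $a$. Two graphs can be normalized by a common rescaling, which preserves equalities and inequalities between their walk sums. Call the weights *admissible* if $\|\boldsymbol W_i\|<1/3$ for $i=0,\dots,4$.

**Theorem 4.1.** *For normalized graphs and admissible weights, iterating Eq. 3 from zero converges geometrically to a fixed point. Take width $(L+1)m_*$ and message dimension $Lm_*$, and fix two links in normalized graphs with at most $N$ nodes. For almost all admissible weights, the fixed point separates the links if and only if some linear or quadratic network does.*

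## 5. Analysis

### 5.1. Lower bounds

Call a network *complete for $N$* if it separates every two links that differ in a walk sum and lie in relational graphs with at most $N$ nodes.

**Proposition 5.1.**

*(a) A quadratic network that is complete for $N$ has depth at least $L$. A linear one has depth at least $2N-2$.*

*(b) Let $N\ge4$ and $d\ge\lfloor\log_2N\rfloor-1$. A quadratic network that is complete for $N$ has width at least $m_*-3$, whatever its depth and message dimension. An equilibrium model of smaller width fails even on normalized relational graphs.*

*(c) For each $k\ge2$ there are a relational graph with $d=2$ and at most $k^22^{k+1}$ nodes, two links in it, and a depth $l$ with the following property. Conditions 1–3 of Theorem 3.2 hold, but no quadratic network of depth $l$ and width less than $k$ separates the links.*

Parts (a) and (b) show that Corollary 3.3 is tight up to an additive 3 in the layerwise case, and up to constant factors in the shared case. By part (c), statement 4 needs width $\log_2N-O(\log\log N)$ even with only two relations.

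### 5.2. Edge features of the linear layer

The compact form of the LIGNN layer has one weight matrix for each edge feature. A random projection makes their number logarithmic.

**Proposition 5.2.** *Suppose that two links in graphs with at most $N$ nodes first differ in a walk sum of length $n$. For almost every $\boldsymbol P\in\mathbb R^{(m_*-1)\times d}$, the same is true after every $\boldsymbol x_{s,t}$ is replaced by $\boldsymbol P\boldsymbol x_{s,t}$. Under the assumptions of Proposition 5.1(b), there are two links for which every projection to fewer than $m_*-3$ dimensions fails.*

### 5.3. Finite randomness

After $j$ quadratic layers, the output is a polynomial in the weights of some degree $\delta_j$. We have $\delta_0\le1$ and $\delta_{j+1}\le2\delta_j+3$, so $\delta_L<2^{L+2}<16N$. Draw the weights in statement 4, with $l=L$, independently and uniformly from $[R]$. By the Schwartz–Zippel lemma, a given separable pair of links is missed with probability less than $16N/R$. Weights of $O(\log N)$ bits therefore suffice for error probability $1/N$.

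## 6. Related Works

**Width of graph neural networks** Maron et al. (2019) simulate the 2-FWL test with matrix products and MLPs. Geerts (2020) obtains constant width for countable label sets by using injective nonlinear encodings. For 1-WL, Aamand et al. (2022) obtain logarithmic feature dimension with randomized ReLU networks. Amir et al. (2023) and Bravo et al. (2024) obtain dimension one with non-polynomial analytic activations. All these constructions apply nonlinear functions to individual hidden vectors. Eqs. 1 and 2 have no such functions, and Proposition 5.1 rules out constant width for Eq. 1.

**Weighted automata and identity testing** The bound $2N-1$ on the first differing length is classical (Schützenberger, 1961), as is the Hankel matrix argument in Lemma A.2. The sum of flattening ranks is the measure by which Nisan (1991) characterized the size of noncommutative algebraic branching programs. Bogdanov & Wee (2005) test such programs on random matrices, using the theorem of Amitsur & Levitzki (1950). Our lower bound graphs compute the standard polynomial of that theorem. OpenAI (2026) and Lu (2026) construct deterministic matrix tests whose dimension is polynomial in the size.

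**Doubling and low rank** We borrow the scheme of alternating between doubling and compression from Forbes & Shpilka (2013). Our compression preserves only one nonzero value instead of a whole span, which is why it can be exponentially smaller. Logarithms of ranks also appear in rank concentration (Agrawal et al., 2013; Forbes et al., 2014), where they bound the number of variables in a monomial. Lemma A.3 instead bounds the number of distinct arguments.

Tensor sketches also use trees of products of random linear forms (Ahle et al., 2020), with independent randomness at each tree node. A network layer must apply the same maps at all positions of a walk, and this is the difficulty that Lemma A.3 resolves. We have not seen Lemmas A.3 and A.4 in the literature.

## 7. Discussion and Conclusion

**Limitations.** We do not obtain logarithmic hidden width for the *shared linear* network. Such a bound would follow from the conjecture of Bogdanov & Wee (2005) that identities of $m\times m$ matrices need branching programs of size exponential in $m$, which we do not settle. For Eq. 3, a factor $O(\log N)$ remains between our bounds. The shared construction in statement 5 uses the indicator $\mathbf 1[s=t]$. Finally, separation means exact inequality, as in LIGNN, and we prove no numerical margin.

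**Conclusion.** On graphs with $N$ nodes, one random quadratic network of logarithmic width and depth has the combined discriminative power of all linear and quadratic link level networks. Neither logarithm can be removed.

## References

Aamand, A., et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. In *NeurIPS*, 2022.

Agrawal, M., Saha, C., and Saxena, N. Quasi-polynomial hitting-set for set-depth-Δ formulas. In *STOC*, 2013.

Ahle, T. D., et al. Oblivious sketching of high-degree polynomial kernels. In *SODA*, 2020.

Amir, T., Gortler, S., Avni, I., Ravina, R., and Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *NeurIPS*, 2023.

Amitsur, S. A. and Levitzki, J. Minimal identities for algebras. *Proc. Amer. Math. Soc.*, 1, 1950.

Anonymous. Link level implicit graph neural networks. Manuscript submitted to ICML.

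Bogdanov, A. and Wee, H. More on noncommutative polynomial identity testing. In *CCC*, 2005.

Bravo, C., Kozachinskiy, A., and Rojas, C. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.

Forbes, M. A., Saptharishi, R., and Shpilka, A. Hitting sets for multilinear read-once algebraic branching programs, in any order. In *STOC*, 2014.

Forbes, M. A. and Shpilka, A. Quasipolynomial-time identity testing of non-commutative and read-once oblivious algebraic branching programs. In *FOCS*, 2013.

Geerts, F. Walk message passing neural networks and second-order graph neural networks. arXiv:2006.09499, 2020.

Lu, Z. Explicit matrix hitting points for noncommutative algebraic branching programs. arXiv:2610.37677, 2026.

Maron, H., Ben-Hamu, H., Serviansky, H., and Lipman, Y. Provably powerful graph networks. In *NeurIPS*, 2019.

Nisan, N. Lower bounds for non-commutative computation. In *STOC*, 1991.

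OpenAI. One rational matrix hitting point for noncommutative formulas. Preprint, github.com/openai/math, 2026.

Schützenberger, M. P. On the definition of a family of automata. *Information and Control*, 4, 1961.

## A. Proof of Theorem 3.2 and Corollary 3.3

One coordinate of the hidden state, taken over all pairs $(s,t)$, is a matrix that we call a *channel*. The sums in Eqs. 1 and 2 are matrix products. Hence each channel is $p(\boldsymbol A_1,\dots,\boldsymbol A_d)$, where $p$ is a polynomial in noncommuting variables $\xi_1,\dots,\xi_d$ that depends only on the weights. We identify the channel with $p$, and words with monomials.

Given two links $(\mathcal G,s,t)$ and $(\mathcal G',s',t')$, define the linear functional

$$h(p)=p(\boldsymbol A)[s,t]-p(\boldsymbol A')[s',t'].$$

The channel $p$ separates the links exactly when $h(p)\ne0$.

For an array $T:[k]^n\to\mathbb R$ and $0\le i\le n$, the $i$-th *flattening* is the matrix with entry $T(uv)$ in row $u\in[k]^i$ and column $v\in[k]^{n-i}$. Let $\sigma(T)$ be the sum of the ranks of these $n+1$ matrices. For an $n$-linear form $F$, let $\sigma(F)$ be this quantity for its array in any basis. Evaluating $F$ on a finite list of vectors gives an array $T$ with $\sigma(T)\le\sigma(F)$, because each flattening is only multiplied by matrices on the left and right.

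We use three lemmas, proved in Section A.1.

**Lemma A.1.** *After $j$ layers, channels have degree at most $2^j$ in a quadratic network and at most $j+1$ in a linear network. For each kind and each $j$, some shared network of depth $j$ outputs all words up to that length.*

**Lemma A.2.** *Suppose that both graphs have at most $N$ nodes and $h\ne0$. Let $n$ be the least length of a word on which $h$ is nonzero, and let $T$ be the restriction of $h$ to $[d]^n$. Then $n+1\le\sigma(T)\le2N$.*

**Lemma A.3** (Few distinct arguments)**.** *Let $F$ be a nonzero $n$-linear form on a finite-dimensional real space $V$. Let $\phi$ be a polynomial map from a Euclidean space to $V$ whose image spans $V$. Then there are $k\le\log_2\sigma(F)$, points $\theta_1,\dots,\theta_k$ and a word $w\in[k]^n$ such that*

$$F\big(\phi(\theta_{w_1}),\dots,\phi(\theta_{w_n})\big)\ne0.$$

*Proof of Theorem 3.2.* Lemma A.1 gives the equivalence of 1, 2 and 3, and 4 implies 2. If any network separates the links, then $h\ne0$. Lemma A.2 then gives $n\le2N-1\le2^L$, so 3 holds with $l=L$. It remains to derive 4 and 5 from 3.

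Take $n\le2^l$ and $T$ as in Lemma A.2, and put $b=\lfloor\log_2(2N)\rfloor=m_*-1$.

**Step 1: grouping positions preserves the rank bound.** Let $V$ be a space of homogeneous polynomials of degree $q\ge1$, and let $\tau$ be homogeneous of degree $n-qn'\ge0$. Consider the form

$$F(g_1,\dots,g_{n'})=h(g_1\cdots g_{n'}\tau),\qquad g_i\in V.\tag{4}$$

The products $g_1\cdots g_i$ and $g_{i+1}\cdots g_{n'}\tau$ are homogeneous of degrees $iq$ and $n-iq$. So the $i$-th flattening of $F$ factors through the $iq$-th flattening of $T$. Summing over $i$ gives $\sigma(F)\le\sigma(T)\le2N$.

**Step 2: choosing the channels.** Put $n_j=\lfloor n/2^j\rfloor$. For $j=0,\dots,l$ we construct homogeneous polynomials $y_{j,1},\dots,y_{j,b}$ of degree $2^j$, and $\tau_j$ of degree $n-2^jn_j$, such that

$$h\big(y_{j,w_1}\cdots y_{j,w_{n_j}}\tau_j\big)\ne0\quad\text{for some }w\in[b]^{n_j}.\tag{5}$$

For $j=0$, set $\tau_0=1$. Apply Lemma A.3 to Eq. 4, with $V$ the space of linear forms and $\phi(\theta)=\sum_a\theta[a]\xi_a$. By Step 1, this gives at most $b$ linear forms satisfying Eq. 5. Here and below, we pad a shorter list to length $b$ with arbitrary values of $\phi$.

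Suppose that level $j$ is constructed, and take $w$ as in Eq. 5. If $n_j$ is even, set $\tau_{j+1}=\tau_j$. If $n_j$ is odd, set $\tau_{j+1}=y_{j,w_{n_j}}\tau_j$. Let

$$V=\operatorname{span}\{y_{j,c}\,y_{j,c'}:c,c'\in[b]\},\qquad\phi(\alpha,\beta)=\Big(\sum_c\alpha[c]\,y_{j,c}\Big)\Big(\sum_c\beta[c]\,y_{j,c}\Big).$$

The image of $\phi$ spans $V$. Grouping the first $2n_{j+1}$ factors of Eq. 5 in consecutive pairs shows that the form in Eq. 4, with $n'=n_{j+1}$ and $\tau=\tau_{j+1}$, is nonzero on $V$. Step 1 and Lemma A.3 now give polynomials $y_{j+1,c}=\phi(\alpha_c,\beta_c)$, for $c\in[b]$, that satisfy Eq. 5 at level $j+1$.

Write $p_j=(y_{j,1},\dots,y_{j,b},\tau_j)$. If $n=2^l$, then $n_l=1$ and $\tau_l=1$, so some $h(y_{l,c})$ is nonzero. If $n<2^l$, then $n_l=0$ and $h(\tau_l)\ne0$. In both cases an entry of $p_l$ separates the links.

**Step 3: a layerwise network.** The entries of $p_0$ are linear forms and the constant 1, so $\boldsymbol W_0$ can produce them. Each entry of $p_{j+1}$ is either a product of two linear combinations of entries of $p_j$, or a copy of $\tau_j$. Put the two combinations in the corresponding rows of $\boldsymbol W_3$ and $\boldsymbol W_4$, and take $\boldsymbol W_1=\boldsymbol I$. For a copy, use zero rows there and let $\boldsymbol W_2$ do the copying. All other entries of $\boldsymbol W_2$ are zero. This network has depth $l$, width $m_*$ and message dimension $m_*$, and it outputs $p_l$.

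**Step 4: a shared network.** The case $l=0$ needs no layer, so let $l\ge1$. Write

$$p_{j+1}[c]=\lambda_{j,c}(p_j)\,\mu_{j,c}(p_j),$$

where $\lambda_{j,c}$ and $\mu_{j,c}$ are affine functions. For a copy, take $\lambda_{j,c}=1$.

Use channels $U_c,V_c$ for $c\in[m_*]$, and counter channels $\kappa_0,\dots,\kappa_{2l-1}$. Initially $U=p_0$ and $\kappa_0=1$, and all other channels are zero. Every layer performs the simultaneous update

$$U_c\leftarrow U_cV_c+\sum_{j<l}\kappa_{2j}\,\lambda_{j,c}(U),\qquad V_c\leftarrow\sum_{j<l}\kappa_{2j}\,\mu_{j,c}(U),$$

$$\kappa_0\leftarrow0,\qquad\kappa_i\leftarrow\kappa_{i-1}\quad(1\le i<2l).$$

Each right-hand side is a linear combination of channels and of the $m_*(l+1)$ products $U_cV_c$ and $\kappa_{2j}U_c$. The update is therefore an instance of Eq. 1 with the dimensions in statement 5.

After $i<2l$ layers, $\kappa_i=1$ and the other counters are zero. Suppose that $(U,V)=(p_j,0)$ after $2j$ layers, where $j<l$. The next layer gives $U_c=\lambda_{j,c}(p_j)$ and $V_c=\mu_{j,c}(p_j)$. In the layer after that all even counters are zero, so the result is $(U,V)=(p_{j+1},0)$. After $2l$ layers, $U=p_l$.

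**Step 5: almost all weights.** In either network we can permute the channels so that a separating channel comes first. The difference of the first output coordinates on the two links is a polynomial in the weights, and we have found a point where it is nonzero. Its zero set therefore has measure zero. This proves 4 and 5. □

*Proof of Corollary 3.3.* Apply the theorem with $l=L$ to each of the countably many separable pairs of links, and discard the union of the exceptional null sets. The shared width is $2m_*+2L\le4\lceil\log_2N\rceil+6$. □

### A.1. Proof of Lemmas

*Proof of Lemma A.1.* Initial channels have degree at most one. A quadratic layer at most doubles the degree, and a linear layer raises it by at most one.

For the second claim, use one channel for each word up to the required length. Initialize the channels of words of length at most one to those words, and preserve them through $\boldsymbol W_2$. Initialize all other channels to zero. In the quadratic case, update the channel of a longer word $u$ to the product of the channels of its two halves, of lengths $\lceil|u|/2\rceil$ and $\lfloor|u|/2\rfloor$. In the linear case, update the channel of a longer word $ua$ to the channel of $u$ times $\xi_a$. By induction, after $j$ layers the channels are correct up to length $2^j$ and $j+1$, respectively. □

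*Proof of Lemma A.2.* Let $\boldsymbol B_a=\boldsymbol A_a\oplus\boldsymbol A'_a$. Then $h(u)=\alpha^T\boldsymbol B_u\beta$ for fixed vectors $\alpha,\beta$ of dimension at most $2N$. So the matrix $H[u,v]=h(uv)$, indexed by words of length at most $n$, has rank at most $2N$.

Divide $H$ into blocks according to $|u|$ and $|v|$. The blocks with $|u|+|v|<n$ vanish, and those with $|u|+|v|=n$ are the flattenings of $T$. After reversing the order of the column blocks, $H$ is block triangular with these flattenings on its diagonal. Thus $\sigma(T)\le\operatorname{rank}H\le2N$. All $n+1$ flattenings are nonzero, so $\sigma(T)\ge n+1$. □

Lemma A.3 follows from the next inequality.

**Lemma A.4** (Symmetric support)**.** *Let $T:[k]^n\to\mathbb R$ be nonzero. Suppose that every word in its support contains all $k$ letters, and that the support is closed under renaming the letters by permutations of $[k]$. Then $\sigma(T)\ge2^k$.*

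Only the support is assumed symmetric, and the nonzero values are arbitrary. The bound is attained by the sign array on the permutations of $[k]$, whose $i$-th flattening has rank $\binom ki$.

*Proof.* A *box* is a set $B=[k_1]\times\dots\times[k_n]$ with $0\le k_p\le k$. Let $M_p(B)$ be the $p$-th flattening of $T$ restricted to $B$. For $0\le i\le j\le n$, call $(B,i,j)$ *$c$-forcing* if:

- (i) $k_p=c$ for $i<p\le j$, and $k_p\ge c$ for all $p$;
- (ii) $B$ contains a support word;
- (iii) every support word in $B$ has all letters of $[c]$ among its positions $i+1,\dots,j$.

We prove by induction on $c$ that every $c$-forcing triple satisfies

$$\sum_{p=i}^{j}\operatorname{rank}M_p(B)\ge2^c.\tag{6}$$

The lemma is the case $([k]^n,0,n)$ with $c=k$. For $c=0$, Eq. 6 follows from (ii). Let $c\ge1$.

*Two smaller forcing triples.* For $i\le q\le j$, let $B_q$ be obtained from $B$ by lowering $k_p$ to $c-1$ for $i<p\le q$. The box $B_i=B$ contains a support word, and by (iii) the box $B_j$ does not. Fix the largest $q$ for which $B_q$ contains one, so that $q<j$.

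We claim that $(B_q,i,q)$ is $(c-1)$-forcing. Conditions (i) and (ii) are clear. Suppose that a support word $w\in B_q$ misses a letter $a\in[c-1]$ in positions $i+1,\dots,q$. By maximality $w\notin B_{q+1}$, so $w_{q+1}=c$. Exchange the letters $a$ and $c$ throughout $w$. The result is a support word, and it lies in $B$ because all $k_p\ge c$. Its positions $i+1,\dots,q$ are unchanged, and its position $q+1$ holds $a$. It therefore lies in $B_{q+1}$, a contradiction. This proves the claim.

The mirror argument gives a $(c-1)$-forcing triple $(B',q',j)$, where $q'>i$ and $B'$ is obtained from $B$ by lowering $k_p$ to $c-1$ for $q'<p\le j$.

*Their ranks add.* Fix $p$ with $i\le p\le j$. Call a row of $M_p(B)$ *low* if it avoids the letter $c$ in positions $i+1,\dots,p$. Call a column *low* if it avoids $c$ in positions $p+1,\dots,j$. By (iii), a low row and a low column meet in a zero entry. Listing the low rows and columns first, we obtain

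$$M_p(B)=\begin{pmatrix}0&X_p\\Y_p&*\end{pmatrix},\qquad\text{so}\qquad\operatorname{rank}M_p(B)\ge\operatorname{rank}X_p+\operatorname{rank}Y_p.$$

Empty blocks have rank zero. For $i\le p\le q$, the matrix $M_p(B_q)$ is a submatrix of the low rows, so its rank is at most $\operatorname{rank}X_p$. For $q'\le p\le j$, the matrix $M_p(B')$ is a submatrix of the low columns, so its rank is at most $\operatorname{rank}Y_p$. The induction hypothesis now gives

$$\sum_{p=i}^{j}\operatorname{rank}M_p(B)\ge\sum_{p=i}^{q}\operatorname{rank}M_p(B_q)+\sum_{p=q'}^{j}\operatorname{rank}M_p(B')\ge2^{c-1}+2^{c-1}.\qquad\square$$

*Proof of Lemma A.3.* If $n=0$, take $k=0$. Otherwise, for $w\in[k]^n$ consider the polynomial

$$P_w(\theta_1,\dots,\theta_k)=F\big(\phi(\theta_{w_1}),\dots,\phi(\theta_{w_n})\big).$$

Choose the least $k$ for which the set $\mathcal S=\{w\in[k]^n:P_w\not\equiv0\}$ is nonempty. Such a $k\le n$ exists, because $F\ne0$ and the image of $\phi$ spans $V$. Renaming the letters of $w$ only permutes the arguments of $P_w$, so $\mathcal S$ is closed under renaming. By minimality of $k$, every word in $\mathcal S$ contains all $k$ letters.

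Choose $\theta=(\theta_1,\dots,\theta_k)$ at which the nonzero polynomial $\prod_{w\in\mathcal S}P_w$ does not vanish. The array $T(w)=P_w(\theta)$ has support exactly $\mathcal S$. Lemma A.4 gives $2^k\le\sigma(T)\le\sigma(F)$. □

## B. Proof of Theorem 4.1

**Convergence.** For this part, allow complex admissible weights. For a tuple of channel matrices, put $\|Z\|=\max_c\|Z_c\|$. Let $\Phi(Z)$ be the right-hand side of Eq. 3. The norm is submultiplicative and $\|\boldsymbol I\|=1$. Hence, for $\|Z\|,\|Z'\|\le1$,

$$\|\Phi(Z)\|\le\tfrac1{27}+\tfrac13+\tfrac13<1,\qquad\|\Phi(Z)-\Phi(Z')\|\le\big(\tfrac2{27}+\tfrac13\big)\|Z-Z'\|\le\tfrac12\|Z-Z'\|.$$

By Banach's theorem, $\Phi$ has a unique fixed point $Z^*$ in the unit ball, and $\|\Phi^i(0)-Z^*\|\le2^{-i}$. The iterates are polynomials in the weights, and they converge uniformly on the open set of complex admissible weights. So $Z^*$ is holomorphic there. In particular it is real analytic on the convex open set of real admissible weights.

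**Separation.** Each channel of each iterate is a polynomial in the $\boldsymbol A_a$. If $h=0$, then no iterate separates the links, and neither does the limit. By Lemma A.1, $h=0$ holds exactly when no linear or quadratic network separates them.

Now let $h\ne0$, and take $p_0,\dots,p_L$ from Step 2 of Appendix A. Give each $p_j$ its own block of $m_*$ channels. Let $\boldsymbol W_0$ feed block 0, and compute block $j+1$ from block $j$ with the weights of Step 3. This uses $(L+1)m_*$ channels and $Lm_*$ products. The dependence between blocks is acyclic, so the iteration is stationary after $L+1$ steps.

Multiply all five weight matrices by an $\varepsilon>0$ small enough to make them admissible. In the resulting fixed point, every $y_{j,c}$ is multiplied by $\varepsilon^{e_j}$, where $e_0=1$ and $e_{j+1}=2e_j+3$. Each $\tau_j$ is also multiplied by a power of $\varepsilon$, since for $j\ge1$ it is a single product or a single copy. Some channel therefore still separates the links.

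The difference in this channel is thus a nonzero real analytic function on a connected open set of weights. Its zero set has measure zero. □

## C. Proof of Prop. 5.1 and 5.2

### C.1. Proof of Prop. 5.1

**(a)** Compare the link $(1,N)$ in the directed path $1\to\dots\to N$ with the same link in the directed cycle obtained by adding the edge $N\to1$. Give all edges the same type. In the path, the only walk from 1 to $N$ has length $N-1$. In the cycle there is one walk of each length $N-1,2N-1,\dots$. The first difference is therefore at length $2N-1$.

By Lemma A.1, a linear network needs depth at least $2N-2$, and a quadratic network needs $2^l\ge2N-1$. Since $2N-1$ is odd and greater than one, the latter means $2^l\ge2N$, that is, $l\ge L$.

**(b)** For $k\ge1$, let $\mathcal H_k$ have the $2^{k+1}$ nodes $(S,\eta)$, where $S\subseteq[k]$ and $\eta\in\{\pm1\}$. For each $a\notin S$, it has an edge of type $a$

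$$(S,\eta)\longrightarrow\Big(S\cup\{a\},\ \eta\,(-1)^{|\{a'\in S:\,a'>a\}|}\Big).$$

This graph is relational. It is also normalized, since each node has at most one outgoing edge of each type.

Compare the links from $(\emptyset,1)$ to $([k],1)$ and from $(\emptyset,1)$ to $([k],-1)$. The second coordinate tracks the parity of the number of inversions. Hence $h(u)=\operatorname{sgn}(u)$ when $u$ is a permutation of $[k]$, and $h(u)=0$ otherwise. On a product of $k$ linear forms, $h$ is the determinant of their coefficients on $\xi_1,\dots,\xi_k$. On a product of any other number of linear forms, it is zero.

In Eqs. 1 and 3, the features enter only through $\boldsymbol W_0$. At width $m$, every channel of every iterate thus lies in the algebra generated by 1 and $m$ fixed linear forms. If $m<k$, any product of $k$ of these forms repeats one of them, so its determinant is zero. Then $h$ vanishes on the whole algebra, and no iterate or limit of iterates separates the links. Taking $k=\lfloor\log_2N\rfloor-1=m_*-3$ proves (b).

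**(c)** Let $q$ be the largest power of two that is at most $k$, and let $K$ be the least power of two that is at least $k$. Since $2^q\ge2q>k$, we can choose distinct words $\gamma_1,\dots,\gamma_k\in[2]^q$.

Replace each edge of type $a$ in $\mathcal H_k$ by its own path spelling $\gamma_a$. Attach to each of the two targets a path spelling $\gamma_1^{K-k}$, and move the target to the end of that path. The graph $\mathcal H_k$ has $k2^k$ edges, so the number of nodes is now at most

$$2^{k+1}+(q-1)k2^k+2qk\le k^22^{k+1}.$$

The new functional $h$ has value $\operatorname{sgn}(\pi)$ on the word $\gamma_{\pi(1)}\cdots\gamma_{\pi(k)}\gamma_1^{K-k}$, for each permutation $\pi$, and it vanishes on all other words. Define $l$ by $2^l=qK$. Then condition 3 of Theorem 3.2 holds.

Consider a quadratic network of depth $l$ and width $m<k$. After $j$ layers, call the homogeneous part of degree $2^j$ of a channel its *top part*. By Lemma A.1, each top part after $j+1$ layers is a linear combination of products of two top parts after $j$ layers. The term with $\boldsymbol W_2$ has too small a degree to contribute.

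Let $g_1,\dots,g_m$ be the top parts after $\log_2q$ layers. The top part of each output channel is then a linear combination of products $g_{i_1}\cdots g_{i_K}$. Writing $g[\gamma]$ for the coefficient of the word $\gamma$ in $g$, we have

$$h(g_{i_1}\cdots g_{i_K})=\det\big(g_{i_p}[\gamma_a]\big)_{p,a\in[k]}\ \prod_{p=k+1}^{K}g_{i_p}[\gamma_1]=0,$$

because two of $i_1,\dots,i_k$ coincide. Since $h$ also vanishes in every degree below $2^l$, the network does not separate the links. □

### C.2. Proof of Prop. 5.2

Put $y_c=\sum_a\boldsymbol P[c,a]\,\xi_a$. After the projection, the difference of the walk sums for a word $w$ is $h(y_{w_1}\cdots y_{w_{|w|}})$. This vanishes for $|w|<n$. By the case $j=0$ of Eq. 5, for some $w$ of length $n$ it is a nonzero polynomial in $\boldsymbol P$. It is therefore nonzero for almost every $\boldsymbol P$.

For the last claim, take the two links in $\mathcal H_k$ with $k=m_*-3$. As shown in part (b), $h$ vanishes on the algebra generated by 1 and any fewer than $k$ linear forms. □
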